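# Rollout Event-Based Control at Low Actuation Rates: A Lookahead Threshold for Hyperbolic Single-Input Plants With Distinct Positive Unstable Poles

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how much of the advantage of rollout event-based control over periodic control remains as the actuation rate $1/p$ tends to zero. We consider linear quadratic Gaussian control of single-input plants with no poles on the unit circle and with $d\ge1$ distinct, real, positive unstable poles. The rollout algorithm places exactly $H$ actuations in each window of $Hp$ steps, with $H$ fixed. We prove that its relative improvement stays bounded away from zero if and only if $H\ge d$, and is exponentially small in $p$ otherwise. In the same limit, no causal policy divides the periodic cost by more than $2e^{\gamma}\approx3.56$, where $\gamma$ is Euler's constant. For every $d$, this constant is the best possible over the class of plants considered. The rollout algorithm gains at most its $d$th root, whichever fixed $H$ is used.

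## I. Introduction

When each use of an actuator consumes energy or network capacity, it is natural to keep the input at zero most of the time. The simplest way to do so is to act once every $p$ steps. An event-based controller instead chooses the actuation times from its measurements. Whether this is worthwhile depends on the size of the resulting gain, particularly when actuations are rare.

Linear quadratic (LQ) control with a limited number of actions was studied by Imer and Başar [1]. Since the joint design of inputs and times is difficult, Antunes and Heemels [2] applied rollout, a method of approximate dynamic programming [3], and gave conditions under which it strictly improves on periodic control. Nishida and Okano [4] developed rollout for output feedback with zero input between actuations. Their rate-constrained algorithm selects $H$ actuation times in each window of $Hp$ steps, on the premise that periodic control resumes afterwards. It is never worse than periodic control, and it is strictly better under a rank condition and a nondegeneracy condition. The improvement is expressed as an integral against an invariant measure, which leaves its magnitude open.

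A second group of works measures the gain for particular plants. Åström and Bernhardsson [5] found a factor of three for the scalar integrator, and Goldenshluger and Mirkin [6] proved optimality of that scheme. Meng and Chen [7] treated a class of second-order systems. For event-based sampling, Thelander Andrén *et al.* [8] obtained tight bounds for multidimensional integrators and numerically observed a factor of about $3.6$ for an unstable example. Antunes and Hespanha showed that even spacing is the best periodic sampling pattern at an integer mean period [9], and established a limitation of event-triggering for the $\ell_2$ gain [10].

In the stochastic models of [5]–[8], a single event resets the relevant state or error. A scalar input, by contrast, needs $d$ impulses to remove a disturbance from $d$ unstable modes, so the timing of one impulse constrains the next ones. This suggests a question about the algorithm of [4]: *how many periods must it look ahead for its improvement to survive at low rates?*

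*Contributions:* We answer this question for single-input plants with no poles on the unit circle and with $d$ distinct, real, positive unstable poles. All statements concern $p\to\infty$, with the plant and $H$ fixed.

1. If $H<d$, the relative improvement of rollout is exponentially small in $p$ (Theorem 2). If $H\ge d$, it stays bounded away from zero (Theorem 3).
2. Asymptotically, no causal policy improves on periodic control by a factor larger than $\eta:=2e^\gamma$ (Theorem 1). For rollout with $H\ge d$, the factor is at most $\eta^{1/H}$ (Theorem 3).
3. For each $d$, an explicit policy comes arbitrarily close to the factor $\eta$ on suitable plants (Theorem 4).

*Organization:* Section II states the problem, and Section III describes the periodic and rollout policies. Section IV proves the performance bounds and the threshold. Section V constructs the policy that approaches $\eta$. Section VI gives an example, and Section VII concludes. Three lemmas are proved in the Appendix.

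*Notation:* The vector of ones is $\mathbf 1$, and $|\cdot|$ is the Euclidean or $\ell_2$ norm. Positive constants $c,C$ may change from line to line. They may depend on the plant, the weights, and $H$, but not on $p$ or the actuation times. We write $a\asymp b$ if $cb\le a\le Cb$. The symbols $O_P(1)$ and $o_P(1)$ denote random variables that are, respectively, bounded in probability and vanishing in probability as $p\to\infty$.

## II. Problem Formulation

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=C_yx_k+\nu_k .$$
The initial state and the noises are independent and Gaussian. The noises are i.i.d., with zero means and covariances $\Omega_w$ and $\Omega_\nu$. Let $\mathcal I_k$ be the information generated by $y_0,\dots,y_k$. A policy selects $\mathcal I_k$-measurable $\delta_k\in\{0,1\}$ and $u_k$, with $u_k=0$ whenever $\delta_k=0$. The stage cost is $x_k^\top Qx_k+u_k^\top Ru_k$. Two assumptions hold throughout.

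**Assumption 1.** The pair $(A,B)$ is controllable, $(A,C_y)$ is observable, and $Q,R,\Omega_w,\Omega_\nu$ are positive definite. The Kalman filter is stationary, with posterior error covariance $\Sigma$.

**Assumption 2.** The input is scalar, and $A$ has no eigenvalue of modulus one. The eigenvalues outside the unit circle are simple and equal to $\lambda_1>\dots>\lambda_d>1$, with $d\ge1$.

Under every policy, the estimate $\hat x_k=\mathbb E[x_k\mid\mathcal I_k]$ satisfies
$$\hat x_{k+1}=A\hat x_k+Bu_k+\omega_k,$$
where $\omega_k$ is independent of $\mathcal I_k$ and has law $N(0,\Omega)$, with $\Omega=A\Sigma A^\top+\Omega_w-\Sigma$. Define
$$J=\limsup_{N\to\infty}\frac1N\mathbb E\sum_{k<N}\big(\hat x_k^\top Q\hat x_k+Ru_k^2\big),\qquad J_r=\limsup_{N\to\infty}\frac1N\mathbb E\sum_{k<N}\delta_k .$$
The average cost of the true state is $J+\operatorname{tr}(Q\Sigma)$. Adding this constant changes none of our theorems, so "cost" will refer to the summand in $J$.

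We compare three quantities at the rate $J_r=1/p$, where $p\in\mathbb N$:

- $J^*(p)$, the infimum of $J$ over all policies with this rate;
- $J_{\rm per}(p)$, the least cost with actuations at $0,p,2p,\dots$;
- $J_{\rm ro}(p,H)$, the cost of [4, Algorithm 2] with horizon $h=Hp$.

We put
$$a_j=\log\lambda_j,\qquad M=(\lambda_1\cdots\lambda_d)^p .$$
For a standard normal variable $Z$ we have $\mathbb E\log Z^2=-\gamma-\log 2$. Since $|Z+b|$ stochastically dominates $|Z|$,
$$\mathbb E\log(Z+b)^2\ge\mathbb E\log Z^2=-\log\eta\qquad(b\in\mathbb R).\tag{1}$$

## III. Periodic and Rollout Policies at Low Rates

### A. Unstable Modes

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. By controllability, there is a matrix $T$ with $TA=\Lambda T$ and $TB=\Lambda\mathbf 1$. Denote its first row by $q^\top$, and define
$$z_k=T\hat x_k,\quad z_k^+=z_k+u_k\mathbf 1,\quad \xi_k=T\omega_k,\quad v(k)=\Lambda^{-k}\mathbf 1 .$$
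Then $z_{k+1}=\Lambda z_k^++\xi_k$. Hence, for $s\ge1$,
$$\Lambda^{-s}z_{k+s}=z_k^++\sum_{j=1}^{s-1}u_{k+j}v(j)+\sum_{j=1}^{s}\Lambda^{-j}\xi_{k+j-1}.\tag{2}$$

The $j$th row $T_j$ of $T$ satisfies $T_j\Omega T_j^\top=(\lambda_j^2-1)T_j\Sigma T_j^\top+T_j\Omega_wT_j^\top>0$. By the Hautus test, the last sum in (2) therefore has covariance between $cI$ and $CI$ whenever $s\ge d$.

For integers $0\le t_1<\dots<t_d$, define $\alpha(y)\in\mathbb R^d$ and the function $\varphi$ by
$$y=\sum_{j=1}^d\alpha_j(y)v(t_j),\qquad \varphi(k)=a_dk+\sum_{j<d}(a_j-a_{j+1})\min(k,t_j).\tag{3}$$
Thus the impulses $-\alpha_j(y)$ at the times $t_j$ remove the unstable state $y$. With $t_0=0$, the function $\varphi$ has slope $a_j$ on $(t_{j-1},t_j)$ and slope $a_d$ after $t_d$. Define the vector $\psi$ by $\alpha_d(y)=e^{\varphi(t_d)}\psi^\top y$.

**Lemma 1.** The map $\alpha$ is well defined, and the following hold for integers $k\ge0$.

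1. $|\alpha_j(\Lambda^{-k}y)|\le Ce^{\varphi(t_j)-\varphi(k)}|y|$.
2. $|\alpha_d(v(k))|\ge ce^{\varphi(t_d)-\varphi(k)}$ if $k\notin\{t_1,\dots,t_{d-1}\}$.
3. $|\psi|\asymp1$, and $\psi\to(-1)^{d-1}e_1$ if $t_j-t_{j-1}\to\infty$ for $1\le j\le d$.
4. $\det[v(t_1)\cdots v(t_d)]\prod_j\lambda_j^{t_j}\to1$ if $t_j-t_{j-1}\to\infty$ for $2\le j\le d$.

*Proof:* See Appendix A. ∎

### B. Optimal Inputs for a Fixed Schedule

Superscripts $\rm s$ and $\rm u$ denote components in the stable and unstable subspaces of $A$. The bounded two-sided response to a unit impulse at time zero is
$$G_k=A^{k-1}B^{\rm s}\quad(k\ge1),\qquad G_k=-A^{k-1}B^{\rm u}\quad(k\le0).$$
It decays exponentially in both directions, and its cost is $\kappa=R+\sum_{k\in\mathbb Z}G_k^\top QG_k$. For $k\ge0$, put
$$f_x(k)=(Q^{1/2}A^kx^{\rm s},\,0),\qquad \pi_t(k)=(Q^{1/2}G_{k-t},\,R^{1/2}1_{\{k=t\}}).$$

Fix an infinite schedule $0\le t_1<t_2<\cdots$. Start the noise-free system at $x$ and apply the impulse $U_j$ at time $t_j$. The total cost is finite exactly when $U\in\ell_2$ and
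$$Tx+\sum_jU_jv(t_j)=0,\tag{4}$$
and it then equals $|f_x+\sum_jU_j\pi_{t_j}|^2$. Let $V(x)$ be its minimum and $U^*$ the minimizer. Let $\alpha=\alpha(Tx)$ be computed from $t_1,\dots,t_d$ and extended by zeros.

**Lemma 2.**

1. We have $|x|^2+|U^*|^2\le CV(x)$. Also, $V(x)\le C(|x|^2+|U|^2)$ for every $U$ satisfying (4), in particular for $U=-\alpha$.
2. If $t_{d+1}-t_d\ge p/2$, then $|U^*+\alpha|\le Ce^{-cp}\sqrt{V(x)}$.
3. If $t_{j+1}-t_j\ge p/2$ for $1\le j\le d$, then
$$V(x)=|f_x-\alpha_1\pi_{t_1}|^2+\kappa\sum_{j=2}^d\alpha_j^2+O(e^{-cp})V(x).$$

*Proof:* See Appendix B. ∎

### C. Periodic Policy

The product of the unstable poles is familiar from data-rate theorems [11], and its appearance below is expected. What we need is the exact leading constant.

**Lemma 3.** With $\sigma^2=q^\top\Omega q/(\lambda_1^2-1)$,
$$pJ_{\rm per}(p)=(1+o(1))\,\kappa\sigma^2M^2 .$$

*Proof:* Let $P_k$ be the matrix of $V$ for the periodic schedule viewed from time $k$. Standard LQG theory gives $pJ_{\rm per}=\sum_{k=1}^p\operatorname{tr}(P_k\Omega)$. For $1\le k\le p$, the coefficients of a state $x$ at time $k$ are $\alpha(\Lambda^{-k}Tx)$, computed with $t_j=jp$. Here $e^{\varphi(t_d)}=M$. Lemmas 1 and 2 give $\operatorname{tr}(P_k\Omega)\le C(1+M^2e^{-2a_dk})$ and, for each fixed $k$,
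$$M^{-2}\operatorname{tr}(P_k\Omega)\to\kappa\lambda_1^{-2k}q^\top\Omega q.\tag{5}$$
Summing over $k$ and using $p=o(M^2)$ proves the claim. ∎

### D. Rollout-Based Algorithm

A *candidate* $m$ consists of $H$ times in $\{0,\dots,h-1\}$, followed by $h,h+p,h+2p,\dots$. Let $P^{(m)}_k$ be the matrix of $V$ for this schedule viewed from time $k$, and put $\beta^{(m)}=\sum_{k=1}^h\operatorname{tr}(P_k^{(m)}\Omega)$.

At time $\ell h$, with $\chi_\ell=\hat x_{\ell h}$, the algorithm selects a candidate that minimizes
$$\chi_\ell^\top P_0^{(m)}\chi_\ell+\beta^{(m)}.$$
This score differs from the one in [4] by a constant independent of $m$. At each selected time in the window, the algorithm applies the first optimal impulse for the current estimate and the remaining schedule.

Let $g(\chi_\ell)\ge0$ be the score of the periodic candidate minus the minimum score, and let $V_{\rm per}(x)=x^\top P_0x$. As in [4], the cost in window $\ell$ plus $V_{\rm per}(\chi_{\ell+1})$ has conditional mean $V_{\rm per}(\chi_\ell)+hJ_{\rm per}-g(\chi_\ell)$. Summation yields
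$$hJ_{\rm ro}\le hJ_{\rm per}-\liminf_{L\to\infty}\frac1L\sum_{\ell=1}^{L}\mathbb Eg(\chi_\ell).\tag{6}$$

## IV. Performance Analysis

We begin with relations that hold under any policy. Let $\tau_0<\tau_1<\cdots$ be finite stopping times such that the input vanishes at all other times. Define
$$\Delta_i=\tau_i-\tau_{i-1}-p,\qquad Y_i=\sum_{j=1}^da_j\Delta_{i+j}.$$
For the *realized times* $t_j=\tau_{i+j}-\tau_i$, we have $e^{\varphi(t_d)}=Me^{Y_i}$.

The polynomial $a(s)=\sum_ja_js^{j-1}$ has no zero in the closed unit disc, by the Eneström–Kakeya argument. Indeed, with $a_{d+1}=0$, the polynomial $(1-s)a(s)=a_1-\sum_j(a_j-a_{j+1})s^j$ vanishes there only at $s=1$, and $a(1)>0$. Expanding $1/a$ in a power series gives $\rho<1$ such that, for every bounded sequence $\Delta$,
$$|\Delta_{i+1}|\le C\sum_{r\ge0}\rho^r|Y_{i+r}|.\tag{7}$$

For deterministic times $t=(t_1,\dots,t_d)$ with $t_1\ge1$, let
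$$\zeta_i(t)=\psi_t^\top\Big(z^+_{\tau_i}+\sum_{k=1}^{t_d}\Lambda^{-k}\xi_{\tau_i+k-1}\Big),$$
and let $\zeta_i$ be its value at the realized times. Applying $\alpha_d$ to (2) eliminates the $d-1$ intermediate impulses and gives $\alpha_d(\Lambda^{-t_d}z_{\tau_{i+d}})=Me^{Y_i}\zeta_i$. By Lemma 1(1) and $\alpha_d(v(t_d))=1$,
$$Me^{Y_i}|\zeta_i|\le C|z_{\tau_{i+d}}|,\qquad |u_{\tau_{i+d}}+Me^{Y_i}\zeta_i|\le C|z^+_{\tau_{i+d}}|.\tag{8}$$

Given $\mathcal I_{\tau_i}$, each $\zeta_i(t)$ is Gaussian with variance at least $c$. The weights $\prod_j(1+|t_j-t_{j-1}-p|)^{-2}$ have a sum over $t$ that is bounded uniformly in $p$. A union bound over $t$ therefore gives a variable $X_i\ge0$ such that
$$|\zeta_i|\ge e^{-X_i}\prod_{j=1}^d(1+|\Delta_{i+j}|)^{-2},\qquad \mathbb P(X_i>s\mid\mathcal I_{\tau_i})\le Ce^{-s}.\tag{9}$$
Combining (8) and (9), we obtain
$$Y_i\le\log^+\!\big(C|z_{\tau_{i+d}}|/M\big)+X_i+2\sum_{j=1}^d\log(1+|\Delta_{i+j}|).\tag{10}$$

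### A. Performance Limit for Arbitrary Policies

For each $p$, take a policy with $J_r=1/p$ and $J\le J_{\rm per}(p)$. Since it need not be stationary, we use a finite-horizon version of Palm averaging.

Given $N$, let the $\tau_i$ list the times $0,\dots,d-1$, all actuation times, and all times $k\ge N$. Define $n$ by $\tau_n=N$. Because $J_r=1/p$, we can choose $N=N(p)$ so that $\mathbb En\ge p^2$, $|N/\mathbb En-p|\le1/p$, and the expected cost on $[0,N+p)$ is at most $(pJ+1)\mathbb En$. The formula
$$\tilde{\mathbb E}F_i=\frac1{\mathbb En}\,\mathbb E\sum_{i<n}F_i$$
defines a probability measure $\tilde{\mathbb P}$ under which the index $i$ is random. Since $\{i<n\}\in\mathcal I_{\tau_i}$, conditional laws given $i$ and $\mathcal I_{\tau_i}$ are unchanged. Replacing $i$ by $i+1$ changes any probability by at most $1/\mathbb En$.

**Lemma 4.** Under $\tilde{\mathbb P}$, the following hold for each fixed $j\ge0$.

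1. $\Delta_{i+j+1}=O_P(1)$, $\tilde{\mathbb E}Y_i\to0$, and $\tilde{\mathbb E}\max(Y_i,0)^2\le C$.
2. $\hat x_{\tau_{i+j}}=O_P(M)$, $z^+_{\tau_{i+j}}=o_P(M)$, and $\log(|u_{\tau_{i+j}}|/M)=O_P(1)$.
3. There are an $\mathcal I_{\tau_i}$-measurable $b_i=O_P(1)$ and a standard normal $Z_i$, independent of $i$ and $\mathcal I_{\tau_i}$, such that
$$u_{\tau_{i+d}}=\sigma Me^{Y_i}(Z_i+b_i)+o_P(M).$$

*Proof:* See Appendix C. ∎

By part 3, the noise that follows one actuation determines the impulse $d$ actuations later. The choice of times can multiply that impulse by $e^{Y_i}$, but the rate constraint forces $Y_i$ to have asymptotically zero mean.

**Theorem 1.** Under Assumptions 1 and 2,
$$\limsup_{p\to\infty}\frac{J_{\rm per}(p)}{J^*(p)}\le\eta=2e^\gamma .$$

*Proof:* Take any family of policies as above. Fix $L\ge1$ and write $\tau=\tau_{i+d}$. We claim that
$$\hat x_{\tau+k}=u_\tau G_k+o_P(M),\qquad |k|\le L.$$
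The two gaps adjacent to $\tau$ are $p+O_P(1)$, and the largest innovation in them is $O_P(p)=o_P(M)$. For the unstable component, the claim follows by propagating $z_\tau^+=o_P(M)$ forward and $z_\tau=z_\tau^+-u_\tau\mathbf 1$ backward. The stable component is $O_P(M)$ just after the preceding actuation and decays to $o_P(M)$ by time $\tau-L$, which proves the claim for it as well.

The cost on $[\tau-L,\tau+L]$ is thus $\kappa_Lu_\tau^2+o_P(M^2)$, where $\kappa_L\uparrow\kappa$. Count this interval only when both adjacent gaps exceed $2L$. The counted intervals are disjoint and lie in $[0,N]$, so the $\tilde{\mathbb P}$-mean of the counted cost is at most $pJ+1$.

Every sequence $p\to\infty$ has a subsequence along which $(Y_i,b_i,Z_i)$ converges in law to some $(Y,b,Z)$, with $Z$ independent of $b$. The positive parts of $Y_i$ are uniformly integrable by Lemma 4(1). Fatou's lemma for the negative parts then shows that $Y$ is integrable and $\mathbb EY\ge0$. Applying Fatou's lemma to the counted cost, letting $L\to\infty$, and using Lemmas 3 and 4(3), we obtain along the subsequence
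$$\liminf\frac J{J_{\rm per}}\ge\mathbb E\big[e^{2Y}(Z+b)^2\big].\tag{11}$$
By Jensen's inequality and (1), the right side is at least $\exp(2\mathbb EY-\log\eta)\ge1/\eta$. Choosing policies with $J\le\min(J_{\rm per},J^*+1)$ completes the proof. ∎

### B. Lookahead Shorter Than $d$ Periods

The last impulse of a window prepares the state for a periodic continuation. The next lemma, which is deterministic, shows that this commits the following $d-1$ actuation times. In this subsection, the $\tau_i$ are the actuation times of the rollout algorithm.

**Lemma 5.** Let $d\ge2$. For every sufficiently small $\varepsilon_0>0$, the following holds for all large $p$. Let $\tau_i$ be the last actuation before time $\ell h$, and suppose that

- $|\Delta_{i+j}|\le\varepsilon_0p$ and $|u_{\tau_{i+j}}|\ge Me^{-\varepsilon_0p}$ for $1\le j\le d$;
- $|\hat x_{\tau_{i+j}}|+|u_{\tau_{i+j}}|\le Me^{\varepsilon_0p}$ for $0\le j\le d$;
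- $|\omega_k|\le e^{\varepsilon_0p}$ for $\tau_i\le k<\tau_{i+d}$.

Then $\tau_{i+j}=\ell h+(j-1)p$ for $1\le j\le d-1$.

*Proof:* Let $s_j=\tau_{i+j}-\tau_i$ be the realized times and $t_j=\ell h-\tau_i+(j-1)p$ the planned times. Define $\alpha$ and $\varphi$ from the planned times. Write $\lesssim$ for inequality up to a factor $Ce^{C\varepsilon_0p}$, with $C$ independent of $\varepsilon_0$. Since $1\le t_1\le s_1$,
$$(j-1)p\le t_j\le jp+\varepsilon_0p,\qquad |s_j-jp|\le d\varepsilon_0p\qquad(1\le j\le d).\tag{12}$$
By (2),
$$z^+_{\tau_i}=-\sum_{r<d}u_{\tau_{i+r}}v(s_r)+\Lambda^{-s_d}z_{\tau_{i+d}}-\sum_{k=1}^{s_d}\Lambda^{-k}\xi_{\tau_i+k-1}.\tag{13}$$

Suppose that the conclusion fails. Let $j\le d-1$ be the least index with $s_j\notin\{t_1,\dots,t_{d-1}\}$, and put $W=Me^{\varphi(t_d)-\varphi(s_j)}$. By (12), $M\lesssim W$. We apply $\alpha$ to each term of (13), using Lemma 1.

- A term with $r<j$ is a multiple of one of $v(t_1),\dots,v(t_{d-1})$. It contributes nothing to $\alpha_d$, and $\lesssim M$ to $|\alpha|$.
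- The term $r=j$ contributes $\gtrsim W$ to $|\alpha_d|$, and $\lesssim W$ to $|\alpha|$.
- The terms with $r>j$ and the term containing $z_{\tau_{i+d}}$ contribute $\lesssim We^{-a_dp}$, because $\varphi$ has slope at least $a_d$.
- The noise contributes $\lesssim e^{\varphi(t_d)}=We^{\varphi(s_j)}/M\lesssim We^{-a_dp}$. Here we used $\varphi(s_j)\le(a_1+\dots+a_j+C\varepsilon_0)p$, which follows from (3) and (12).

For small $\varepsilon_0$ and large $p$, it follows that
$$|\alpha_d(z^+_{\tau_i})|\gtrsim W,\qquad|\alpha(z^+_{\tau_i})|\lesssim W.\tag{14}$$

The input $u_{\tau_i}$ is the first entry of the optimal sequence $U^*$ for the schedule $0,t_1,t_2,\dots$. The sequence $(u_{\tau_i},-\alpha(z^+_{\tau_i}))$ satisfies (4) for this schedule, so Lemma 2(1) and (14) give $\sqrt{V(\hat x_{\tau_i})}\lesssim W$. Since $t_d-t_{d-1}=p$, Lemma 2(2) shows that the optimal impulses at $t_d,t_{d+1},\dots$ have norm $\lesssim e^{-cp}W$.

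By (4), $z^+_{\tau_i}=-\sum_{r\ge1}U^*_{r+1}v(t_r)$. Hence
$$|\alpha_d(z^+_{\tau_i})|\le C\sum_{r\ge d}|U^*_{r+1}|e^{-a_d(t_r-t_d)}\lesssim e^{-cp}W .$$
For small $\varepsilon_0$ and large $p$, this contradicts (14). ∎

If $H<d$, Lemma 5 fixes every actuation time of the next window. It remains to show that its hypotheses fail only rarely.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and that $H<d$. Then there are $c,C>0$ such that, for all $p$,
$$0\le1-\frac{J_{\rm ro}(p,H)}{J_{\rm per}(p)}\le Ce^{-cp}.$$

*Proof:* The first inequality follows from (6). For the second, we may assume that $p$ is large. Put $s_i=\tau_i-ip$ and $S_i=\sum_ja_js_{i+j-1}$. Each window contains exactly $H$ actuations, so $|s_i|<h$. Therefore
$$Y_i=S_{i+1}-S_i,\qquad |S_i|+|Y_i|+|\Delta_{i+1}|\le Cp .\tag{15}$$

*Step 1: A likely event.* We will choose constants $L,\varepsilon_1$, then $K>L+d$, and then $\varepsilon=\varepsilon_1/(18K)$. Let $i_0=\ell H\ge 4K$. Let $\mathcal G_\ell$ be the event that, whenever $|i-i_0|\le4K$,
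$$X_i\le\varepsilon p,\qquad|\hat x_{\tau_i}|+|u_{\tau_i}|\le Me^{\varepsilon p},\qquad\max_{\tau_i\le k<\tau_{i+1}}|\omega_k|\le e^{\varepsilon p}.$$
By (9), Gaussian tails, and Markov's inequality with $hJ_{\rm ro}\le CM^2$, the upper long-run average of $\mathbb P(\mathcal G_\ell^c)$ over $\ell$ is at most $Ce^{-\varepsilon p}$. On $\mathcal G_\ell$, (10) gives
$$Y_i\le3\varepsilon p\qquad\text{for } i\in I:=\{i:|i-i_0|\le3K\}.\tag{16}$$

*Step 2: A local criterion.* We choose $L\ge5d$ and $\varepsilon_1$ so that, on $\mathcal G_\ell$ and for $i\in I$,
$$\max_{|j-i|\le L}|Y_j|\le\varepsilon_1p\quad\Longrightarrow\quad s_i=\dots=s_{i+d-1}=0.\tag{17}$$
Assume the left side. By (7) and (15), $|\Delta_j|\le C(\varepsilon_1+\rho^L)p\le\varepsilon_0p$ for $|j-i|\le4d$, provided that $L$ is large and $\varepsilon_1$ is small. For $|j-i|\le3d$, (2) then gives $|z^+_{\tau_j}|\le Me^{-a_dp/2}$, while (9) gives $|\zeta_{j-d}|\ge e^{-2\varepsilon p}$. By (8),
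$$|u_{\tau_j}|\ge Me^{-3\varepsilon_1p}-CMe^{-a_dp/2}\ge Me^{-\varepsilon_0p},$$
after decreasing $\varepsilon_1$ if necessary. Thus Lemma 5 applies at the start of every window that contains one of $\tau_i,\dots,\tau_{i+d-1}$. Since $H\le d-1$, these windows are periodic. This proves (17).

*Step 3: On $\mathcal G_\ell$, window $\ell$ is periodic.* By (15) and (16),
$$\sum_{i\in I}|Y_i|\le Cp+6(6K+1)\varepsilon p\le(C+3\varepsilon_1)p .$$
The number of $i\in I$ with $|Y_i|>\varepsilon_1p$ is therefore bounded independently of $K$. For large $K$, the left side of (17) holds at some $i_-\in[i_0-3K,i_0-2K]$ and at some $i_+\in[i_0+2K,i_0+3K]$.

Consequently $S_{i_-}=S_{i_+}=0$, so the $Y_i$ with $i_-\le i<i_+$ sum to zero. There are at most $6K$ of them, and each satisfies (16). Hence all of them satisfy $|Y_i|\le18K\varepsilon p=\varepsilon_1p$. Applying (17) at $i_0$ shows that window $\ell$ is periodic.

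*Step 4: Comparison of costs.* The periodic policy started from a zero estimate has expected cost $m_N=NhJ_{\rm per}-\mathbb EV_{\rm per}(\hat x_{Nh})$ over $N$ windows. Its second moments are bounded by the stationary ones, so $\mathbb E(|\hat x_k|^2+u_k^2)\le CM^2$. Apply $\alpha$, with $t_j=(j-1)p$, to (2) with $k=Nh$ and $s=(d-1)p$. Lemma 1(1) gives $\mathbb E|\alpha(z_{Nh})|^2\le CM^2$. By Lemmas 2(1) and 3,
$$m_N\ge(N-C)hJ_{\rm per}.$$

Now start the periodic policy from the rollout estimate $\chi_\ell$, with the same innovations, and let $\Theta$ be its cost over $N$ windows. Write $\mathbb E_\ell$ and $\mathbb P_\ell$ for conditioning on $\mathcal I_{\ell h}$. Conditionally, $\Theta$ is the squared norm of a Gaussian vector whose covariance does not depend on $\chi_\ell$. Hence $\mathbb E_\ell\Theta\ge m_N$ and $\mathbb E_\ell\Theta^2\le3(\mathbb E_\ell\Theta)^2$.

Let $\mathcal B=\bigcup_{j<N}\mathcal G^c_{\ell+j}$. Outside $\mathcal B$, the rollout cost over these windows equals $\Theta$. By the Cauchy–Schwarz inequality,
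$$\mathbb E_\ell[\Theta1_{\mathcal B^c}]\ge m_N\big(1-\sqrt{3\mathbb P_\ell(\mathcal B)}\big).$$
Averaging over $\ell$, and using Step 1 and Jensen's inequality, gives
$$NhJ_{\rm ro}\ge m_N\big(1-C\sqrt{Ne^{-\varepsilon p}}\big).$$
The choice $N=\lceil e^{\varepsilon p/3}\rceil$ proves the theorem. ∎

### C. Lookahead of at Least $d$ Periods

When $H\ge d$, at least one actuation time in each window is uncommitted. This is enough for a nonvanishing gain.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that $H\ge d$ is fixed. Then
$$1<\liminf_{p\to\infty}\frac{J_{\rm per}(p)}{J_{\rm ro}(p,H)}\le\limsup_{p\to\infty}\frac{J_{\rm per}(p)}{J_{\rm ro}(p,H)}\le\eta^{1/H}.$$

*Proof:* Construct $\tilde{\mathbb P}$ for the rollout policy. Every sufficiently large $N$ is admissible, so take $N=Lh$ such that the average in (6) is within one of its lower limit. The added listed times affect any fixed number of indices following $i$ with vanishing probability.

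Let $\mathcal L\in\mathcal I_{\tau_i}$ be the event that $\tau_i$ is the last actuation of its window. Then $\tilde{\mathbb P}(\mathcal L)\to1/H$. For $d\ge2$, Lemma 4 shows that the hypotheses of Lemma 5 hold at the next window boundary with probability tending to one.

*Upper bound.* On $\mathcal L^c$, at most $d-1$ of $\tau_{i+1},\dots,\tau_{i+d}$ lie beyond the current window. By Lemma 5, which is not needed if $d=1$, all $d$ times equal those planned at $\tau_i$, except with vanishing probability. Thus $Y_i1_{\mathcal L^c}$ agrees with an $\mathcal I_{\tau_i}$-measurable variable with probability tending to one.

Include $1_{\mathcal L}$ in the weak limit leading to (11). In this limit, $Z$ is independent of $(b,1_{\mathcal L},Y1_{\mathcal L^c})$. Integrating over $Z$ on $\mathcal L^c$, and then using Jensen's inequality and (1), we obtain
$$\mathbb E\big[e^{2Y}(Z+b)^2\big]\ge\mathbb E\big[e^{2Y}\big(1_{\mathcal L^c}+1_{\mathcal L}(Z+b)^2\big)\big]\ge e^{2\mathbb EY}\eta^{-1/H}\ge\eta^{-1/H}.$$

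*Lower bound.* On $\mathcal L$, let $r$ be the number of steps from $\tau_i$ to the next window, and put $\chi=\hat x_{\tau_i+r}$. By (6) and Lemma 3, it suffices to show that, for large $p$,
$$\tilde{\mathbb P}\big(\mathcal L,\ g(\chi)\ge cM^2\big)\ge c .\tag{18}$$

Suppose first that $d\ge2$. Consider the candidate obtained from the periodic one by advancing its $d$th actuation by one step. It is available because $H\ge d$, and we mark its quantities with primes. Its gaps are within one of $p$, so $\beta'\le CM^2$ as in the proof of Lemma 3.

Let $\alpha$ and $\alpha'$ be the coefficients of $T\chi$ for the two schedules. Parts 1 and 4 of Lemma 1 and Cramer's rule give $\alpha'_j=\alpha_j+o(1)\alpha_d$ for $j<d$, and $\alpha'_d=(\lambda_d^{-1}+o(1))\alpha_d$. By Lemma 2,
$$g(\chi)\ge\kappa(1-\lambda_d^{-2})\alpha_d^2-CM^2-o(1)\big(|\chi|^2+|\alpha|^2\big).\tag{19}$$

By Lemma 5, except with vanishing probability, $\chi=\hat x_{\tau_{i+1}}$ and the first $d-1$ actuations of the new window are periodic. Applying $\alpha$ to (2) between $\tau_{i+1}$ and $\tau_{i+d}$, and using Lemmas 1(1) and 4, gives $|\chi|+|\alpha|=O_P(M)$. The last term of (19) is therefore $o_P(M^2)$. We also have $r-p=O_P(1)$.

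Given $\mathcal I_{\tau_i}$, the variable $\alpha_d$ is Gaussian. By (2) and Lemma 1(3) for the times $r+(j-1)p$, its variance is at least $cM^2e^{2a_1(r-p)}$ when $r\ge d$. Hence, for every fixed $K$, the probability $\tilde{\mathbb P}(\mathcal L,|\alpha_d|\ge KM)$ stays bounded away from zero. Taking $K$ large in (19) proves (18).

Now let $d=1$, and consider the candidate that delays the first actuation by one step. We have $P'_k=P_k$ for $k\ge2$, and $P_1'$ is bounded by Lemma 2(1). By (5), this candidate lowers $\beta$ by at least $cM^2$.

Replacing the optimal periodic impulse $U_1^*$ at time $0$ by $\lambda_1U_1^*$ at time $1$ preserves (4). Thus $\sqrt{V'(\chi)}\le\sqrt{V_{\rm per}(\chi)}+C|U_1^*|$. Lemma 2 gives $V_{\rm per}(\chi)\le C|\chi|^2$ and $|U_1^*|\le|T\chi|+Ce^{-cp}|\chi|$. Therefore
$$g(\chi)\ge cM^2-C|\chi|\big(|T\chi|+e^{-cp}|\chi|\big).\tag{20}$$

Given $\mathcal I_{\tau_i}$, the vector $\chi$ is Gaussian. Its stable part has mean $O_P(M)$ and bounded covariance. The standard deviation of $T\chi$ is at most $C\lambda_1^r=O_P(M)$, since $r\le p+\Delta_{i+1}$.

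The mean of $T\chi$ is $\lambda_1^rz^+_{\tau_i}$, and this is $o_P(M)$. For $r\ge p/2$, this follows from (4) and Lemma 2(2) for the schedule $0,r,r+p,\dots$. For $r<p/2$, it follows from $z^+_{\tau_i}=O_P(1)$, a consequence of (2) and Lemma 4 when $d=1$.

Hence there is $K$ such that, for each fixed $\varepsilon>0$, the event $\{\mathcal L,\ |\chi|\le KM,\ |T\chi|\le\varepsilon M\}$ has probability bounded away from zero. Taking $\varepsilon$ small in (20) proves (18). ∎

## V. Event-Based Control With Advance Commitment

By Theorems 2 and 3, no fixed $H$ gives rollout an asymptotic factor larger than $\eta^{1/d}$. We now show that $\eta$ itself can be approached. The policy below adapts one time after every actuation, and it always chooses the time that lies $d$ actuations ahead.

Fix $K\in\mathbb N$ and a bounded measurable $f:\mathbb R\to\mathbb Z$ with $\mathbb Ef(Z)=0$. Let $p\ge4K$, and write $\tau_i=ip+K+s_i$ with $s_0=\dots=s_{d-1}=0$.

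*Algorithm 1:*

1. At time $\tau_i$, apply $u_{\tau_i}=-\alpha_1(z_{\tau_i})$, where $\alpha$ is computed for the times $t_j=\tau_{i+j-1}-\tau_i$.
2. At time $\tau_i+\lfloor p/2\rfloor$, normalize $(-1)^d\sum_{k=1}^{\lfloor p/2\rfloor}\lambda_1^{-k}q^\top\omega_{\tau_i+k-1}$ to unit variance, and call the result $Z_i$.
3. Let $s_{i+d}$ be the point of $[-K,K]$ nearest to $s_i+f(Z_i)$.

All gaps are at least $p/2$, so the policy is causal and the $Z_i$ are i.i.d. standard normal. Since $s_i$ is bounded, the rate is exactly $1/p$.

**Theorem 4.** For every $d\ge1$ and $\varepsilon>0$, there are $a,\varepsilon'>0$ and parameters $K,f$ with the following property. If a plant satisfies Assumptions 1 and 2 and $a_1,\dots,a_d\in[a,a+\varepsilon']$, then the cost $J$ of Algorithm 1 satisfies
$$\liminf_{p\to\infty}\frac{J_{\rm per}(p)}{J}\ge\eta-\varepsilon .$$

*Proof:* We first compute the cost. By linearity and the uniqueness of the coefficients in (3), the innovations entering in $(\tau_i,\tau_{i+1}]$ are removed from $z$ by the impulses at $\tau_{i+1},\dots,\tau_{i+d}$. Their contribution to the $j$th of these is
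$$-\alpha_j\Big(\sum_{k=1}^{\tau_{i+1}-\tau_i}\Lambda^{-k}\xi_{\tau_i+k-1}\Big),$$
where $\alpha$ is computed for the realized times. Since $|\Delta_i|\le2K$, Lemma 1 gives
$$u_{\tau_{i+d}}=\sigma Me^{Y_i}Z_i+o(M)$$
in $L^2$, uniformly in $i\ge0$.

For fixed $p$, the second moments of $z_k$ are bounded, so we may let $s\to\infty$ in (2). Together with the stable dynamics, this gives
$$\hat x_k=\sum_iu_{\tau_i}G_{k-\tau_i}+\tilde x_k,\qquad\mathbb E|\tilde x_k|^2\le C .$$
Two-sided impulse responses spaced at least $p/2$ apart have Gram matrix $\kappa I+O(e^{-cp})$ in the inner product defined by the cost. By the triangle inequality and Lemma 3,
$$\frac J{J_{\rm per}}\le\limsup_{n\to\infty}\frac1n\sum_{i<n}\mathbb E\big[Z_i^2e^{2Y_i}\big]+o(1).\tag{21}$$
Moreover, $|Y_i-a(s_{i+d}-s_i)|\le2dK\varepsilon'$.

Next, we bound the frequency of clipping in step 3. Let $r_i=|s_i+f(Z_i)-s_{i+d}|$, which is a nonnegative integer. Then $s_{i+d}^2+2Kr_i\le(s_i+f(Z_i))^2$. Since $Z_i$ is independent of $s_i$, taking expectations and summing shows that the upper long-run average of $\mathbb P(r_i\ne0)$ is at most $\mathbb Ef(Z)^2/(2K)$.

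We always have $|s_{i+d}-s_i|\le\sup|f|$. By the Cauchy–Schwarz inequality, the first term on the right of (21) is thus at most
$$e^{4dK\varepsilon'}\Big(\mathbb E\big[Z^2e^{2af(Z)}\big]+C_{a,f}K^{-1/2}\Big),\tag{22}$$
where $C_{a,f}$ depends only on $a$ and $f$.

It remains to choose $f$. For $0<\mu<1$, let $F(z)$ be $\frac12\log\frac{1+\mu z^2}{\mu+z^2}$ minus its standard normal mean. This function is bounded, and dominated convergence gives
$$\mathbb E\big[Z^2e^{2F(Z)}\big]\to e^{\mathbb E\log Z^2}=1/\eta\qquad(\mu\to0).$$
Put $f=\lfloor F/a+\theta\rfloor$. Since $F(Z)$ has no atoms, $\mathbb Ef(Z)$ is continuous in $\theta$. It is nonpositive at $\theta=0$ and nonnegative at $\theta=1$, so it vanishes for some $\theta\in[0,1]$. For this choice, $af\le F+a$.

Choosing, in this order, $\mu$ small, $a$ small, $K$ large, and $\varepsilon'$ small makes (22) smaller than any given number above $1/\eta$. ∎

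**Corollary 1.** For the plants of Theorem 4 and every fixed $H$,
$$\liminf_{p\to\infty}\frac{J_{\rm ro}(p,H)}{J^*(p)}\ge(\eta-\varepsilon)\,\eta^{-1/d}.$$

*Proof:* Combine Theorems 2, 3, and 4. ∎

**Remark 1.** The unstable example in [8] has one real unstable pole, and its reported factor of about $3.6$ is close to $\eta$. That example concerns sensor-side sampling in continuous time, so our theorems do not apply to it.

## VI. Illustrative Example

Take $A=\operatorname{diag}(4,2)$, $B=[4\ \ 2]^\top$, $C_y=Q=I$, and $R=1$. Then $T=I$, $d=2$, and $\kappa=1+\frac{16}{15}+\frac43=\frac{17}5$. By Lemma 3, $J_{\rm per}(p)\sim\frac{17}5\sigma^264^p/p$.

The state $v(0)$ is removed by a unit impulse at time zero. If that actuation is delayed by one step, we must instead write
$$v(0)=\alpha_1v(1)+\alpha_2v(p),\qquad\alpha_2=-\frac{4^p}{2^p-2}.$$
The delay thus multiplies the cost by a factor of order $4^p$. This is the commitment described in Lemma 5.

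The second actuation behaves differently. Advancing it by one step gives
$$v(p)=\alpha_1v(0)+\alpha_2v(p-1),\qquad\alpha_1=O(4^{-p}),\quad\alpha_2=\frac{2^p-1}{2^{p+1}-4}\to\frac12 .$$
A window with $H\ge2$ can therefore halve an unusually large impulse, which is the source of the gain in Theorem 3.

For $H=1$, the state $v(1)$ has bounded cost under the delayed candidate and cost of order $4^p$ under the periodic one. Since $C_y=I$, the hypotheses of [4, Corollary 2] hold for large $p$, and rollout is strictly better than periodic control. By Theorem 2, this strict improvement is an exponentially small fraction of the cost.

## VII. Conclusion

We have determined when the advantage of rate-constrained rollout survives at low actuation rates, for hyperbolic single-input plants with distinct positive unstable poles. The window must span at least as many periods as there are unstable poles. For the same plants, the sharp asymptotic limit on the advantage of any causal policy is $2e^\gamma$, and rollout with a fixed number of periods per window attains at most its $d$th root.

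The proofs do not cover complex, negative, or repeated unstable poles, poles on the unit circle, or several inputs. The best exponent in Theorem 2 and the exact limit in Theorem 3 also remain open.

## Appendix

### A. Proof of Lemma 1

For indices $i_1<\dots<i_r$ and integers $0\le s_1<\dots<s_r$, we have
$$\big|\det[\lambda_{i_j}^{-s_k}]_{j,k}\big|\asymp\prod_j\lambda_{i_j}^{-s_j}.\tag{23}$$
By the rearrangement inequality, the diagonal term of the determinant is the largest, which gives the upper bound. All other terms are negligible when the gaps between the $s_j$ diverge, which proves part 4.

For the lower bound, the determinant is a fixed nonzero Vandermonde determinant times a Schur polynomial in the $\lambda_{i_j}^{-1}$. That polynomial has nonnegative coefficients and contains the monomial $\prod_j\lambda_{i_j}^{-(s_j-j+1)}$ with coefficient one [12, Ch. I]. This proves (23), and hence $\alpha$ is well defined.

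For $S=\{s_1<\dots<s_{d-1}\}$, define $\varphi_S$ by (3) with $s_j$ in place of $t_j$. Put $N_S=\exp(-\sum_ra_{r+1}s_r)$, and let $v(S)$ be the matrix with columns $v(s_r)$. Sorting the columns and applying (23) gives
$$|\det[v(S)\ \ v(k)]|\asymp N_Se^{-\varphi_S(k)}\qquad(k\notin S).\tag{24}$$
Expansion along the last column gives
$$|\det[v(S)\ \ \Lambda^{-k}e_i]|\asymp N_S\exp\Big(-a_ik-\sum_{r<i}(a_r-a_{r+1})s_r\Big)\le N_Se^{-\varphi_S(k)}.\tag{25}$$

Take $S=\{t_1,\dots,t_d\}\setminus\{t_j\}$. Then $\varphi_S\ge\varphi$ and $\varphi_S(t_j)=\varphi(t_j)$, so Cramer's rule proves part 1. For $j=d$ we have $\varphi_S=\varphi$, and (24) proves part 2.

Finally, (25) with $k=0$ gives $|\psi_i|\asymp\exp(-\sum_{r<i}(a_r-a_{r+1})t_r)$. Thus $|\psi|\asymp1$, and $\psi_i\to0$ for $i\ge2$ as $t_1\to\infty$. When the gaps diverge, dominance of the diagonal terms gives $\psi_1\to(-1)^{d-1}$. ∎

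### B. Proof of Lemma 2

Write $\Pi U=\sum_jU_j\pi_{t_j}$. The exponential decay of $G$ gives
$$R|U|^2\le|\Pi U|^2\le C|U|^2,\qquad|\langle\pi_s,\pi_t\rangle|\le Ce^{-c|s-t|},\qquad|\langle f_x,\pi_t\rangle|\le Ce^{-ct}|x|.\tag{26}$$
Together with $Q\succ0$ and $|f_x|\le C|x|$, this proves part 1.

For part 2, split $U^*=U'+U''$ into its first $d$ entries and the rest. Let $D=\alpha(\sum_{j>d}U^*_jv(t_j))$, extended by zeros. By Lemma 1(1), $|D|\le Ce^{-cp}|U''|$. By (4), $U'=-\alpha-D$.

Adding a multiple of $U''-D$ preserves (4). The optimal response $y=f_x+\Pi U^*$ is therefore orthogonal to $\Pi(U''-D)$. Hence, by (26) and part 1,
$$R|U''|^2\le|\Pi U''|^2=\langle y,\Pi D\rangle-\langle f_x+\Pi U',\Pi U''\rangle\le Ce^{-cp}\sqrt{V(x)}\,|U''| .$$
Since $U^*+\alpha=U''-D$, part 2 follows.

Parts 1 and 2 give $|\alpha|^2\le CV(x)$ and $V(x)=|f_x-\Pi\alpha|^2+O(e^{-cp})V(x)$. Expanding the square, and using (26) and $|\pi_{t_j}|^2=\kappa+O(e^{-cp})$ for $j\ge2$, proves part 3. ∎

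### C. Proof of Lemma 4

*Proof of 1).* The choice of $N$ and Lemma 3 give, for fixed $j$ and large $p$,
$$\tilde{\mathbb E}\big(|\hat x_{\tau_{i+j}}|^2+u_{\tau_{i+j}}^2\big)\le CM^2.\tag{27}$$
The first $d-1$ gaps and all gaps after $\tau_n$ equal one. Hence $\sum_{i<n}\Delta_{i+j}=N-pn$ for $1\le j\le d$, and so $\tilde{\mathbb E}Y_i=O(1/p)$.

Let $\bar\Delta=\tilde{\mathbb E}|\Delta_{i+1}|$, which is finite. Then $\tilde{\mathbb E}|\Delta_{i+j}|\le\bar\Delta+j/p$ for $j\ge1$. Since $|Y_i|\le Cp$ for $i\ge n$, summing (7) gives
$$\bar\Delta\le C\tilde{\mathbb E}|Y_i|+C/p\le C\tilde{\mathbb E}\max(Y_i,0)+C .$$
By (9), (10), (27), and Jensen's inequality, the right side is at most $C+C\log(2+\bar\Delta)$. It follows that $\bar\Delta\le C$. The bound on $\tilde{\mathbb E}\max(Y_i,0)^2$ now follows from (10) and $\log^2(1+s)\le Cs$.

*Proof of 2).* The upper bounds on $\hat x$ and $u$ follow from (27). By (2),
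$$|z^+_{\tau_{i+j}}|\le e^{-a_d(p+\Delta_{i+j+1})}|z_{\tau_{i+j+1}}|+O_P(1)=o_P(M).$$
By (9) and part 1, $1/|\zeta_i|=O_P(1)$. The second inequality in (8) then gives $M/|u_{\tau_{i+d}}|=O_P(1)$. Shifting the index proves the same for every fixed $j$.

*Proof of 3).* Define
$$Z_i=(-1)^d\sigma^{-1}\sum_{k\ge1}\lambda_1^{-k}q^\top\omega_{\tau_i+k-1}.$$
This variable is standard normal and independent of $i$ and $\mathcal I_{\tau_i}$. Let $t$ be the realized times, and put $b(t')=-\sigma^{-1}\psi_{t'}^\top z^+_{\tau_i}$ for any times $t'$. By (8) and Lemma 1(3),
$$u_{\tau_{i+d}}=\sigma Me^{Y_i}\big(Z_i+b(t)\big)+o_P(M),\qquad b(t)=O_P(1).$$
It remains to approximate $b(t)$ by an $\mathcal I_{\tau_i}$-measurable variable.

Let $\mathcal T_K$ be the finite set of $t'$ whose gaps $t'_j-t'_{j-1}$ are all within $K$ of $p$. We work on the event $t\in\mathcal T_K$. Suppose that $t'\in\mathcal T_K$ first differs from $t$ at an index $j\le d-1$. For large $p$, we have $t_j\notin\{t'_1,\dots,t'_{d-1}\}$.

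Apply $\psi_{t'}^\top$ to (2) with $k=\tau_i$ and $s=t_j$. The intermediate impulses are eliminated, and parts 1 and 2 of Lemma 1 give
$$\sigma|b(t')|\ge e^{-\varphi_{t'}(t_j)}\big(c|u_{\tau_{i+j}}|-C|z^+_{\tau_{i+j}}|\big)-O_P(1).$$
Here $\varphi_{t'}(t_j)=(a_1+\dots+a_j)p+O(K)$ and $j<d$. By part 2, $|b(t')|\to\infty$ in probability.

If instead $t'$ and $t$ agree in their first $d-1$ entries, then $\psi_{t'}$ and $\psi_t$ annihilate the same $d-1$ independent vectors. They are therefore proportional, and their ratio tends to one by Lemma 1(3). Thus $b(t')=b(t)+o_P(1)$.

Let $b_i^{(K)}$ be a value of least modulus among the $b(t')$ with $t'\in\mathcal T_K$, with ties broken in a fixed order. It is $\mathcal I_{\tau_i}$-measurable, and it equals $b(t)+o_P(1)$ on $\{t\in\mathcal T_K\}$. By the proof of part 1, this event has probability at least $1-C/K$. Letting $K=K(p)$ tend to infinity sufficiently slowly gives the required $b_i$. ∎
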